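# A Short Proof and a Correction of a Convergence Theorem for Generalized Nonlinear Mixed Quasivariational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao, Xia, Liu and Kang assert that their predictor-corrector iterates $(x_n,u_n,v_n)$ converge for a solvable finite dimensional mixed quasivariational inequality, under continuity, invertibility, monotonicity and step size assumptions. Under the same assumptions, we give a short proof that $x_n$ converges and that the distance from $(x_n,u_n,v_n)$ to the solution set tends to zero. The remaining assertion, convergence of the selections $u_n,v_n$, is false: in a planar example every admissible sequence $\{u_n\}$ diverges. We prove that assertion when the set-valued mappings have totally disconnected values at the limit, and show that no weaker condition on these values alone suffices.

**AMS Subject Classification:** 47J20, 49J40

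**Key Words:** mixed quasivariational inequality, predictor-corrector method, partially relaxed strong monotonicity, cocoercivity, Fejér monotonicity

## 1. Introduction

The auxiliary principle of Glowinski, Lions and Trémolières [5] replaces a variational inequality by a sequence of easier ones. Noor and Memon [7], Shi et al [8] and Ding [4] used it to build predictor-corrector methods, with convergence based on versions of Verma's partially relaxed monotonicity [10]. Zhao, Xia, Liu and Kang [11] considered a three-step method involving two set-valued mappings $T,A$ and a skew-symmetric bifunction. Their Theorem 3.1 states that, in finite dimensions, the iterates $x_n$ and the selections $u_n\in T(x_n)$, $v_n\in A(x_n)$ converge to a solution. Their proof uses three descent estimates, three series, two results of set-valued analysis and nested subsequences.

**That theorem cannot be proved in full, because its claim about the selections is false** (Example 3.1). We prove the rest with no additional hypothesis, and recover the claim about the selections when $T$ and $A$ have totally disconnected values at the limit.

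The simplification comes from one substitution in the monotonicity hypothesis. It shows that the set-valued data enter the problem only through a single-valued Lipschitz mapping. The three steps then form one recursion, and the convergence of $x_n$ to a solution follows from one estimate and one subsequence. This needs no set-valued analysis and no continuity of $T$, $A$ or the mapping $N$ that couples them.

The estimate itself is the classical Fejér argument, which also underlies [11]. The recursion is of forward-backward type, and the closest classical results are those for cocoercive operators by Tseng [9] and by Zhu and Marcotte [12]. We do not invoke them. Nor do we need the maximal monotonicity, resolvents and averaged mappings of the textbook treatment [1].

## 2. Preliminaries

Throughout, $H$ is a finite dimensional real Hilbert space, $C(H)$ is the family of its nonempty compact subsets, and $D$ is the Hausdorff metric. The data are
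$$T,A:H\to C(H),\qquad N:H\times H\to H,\qquad g:H\to H,\qquad \varphi:H\times H\to\mathbb R.$$
The problem of [11] asks for $x\in H$, $u\in T(x)$ and $v\in A(x)$ with
$$\langle N(u,v),g(y)-g(x)\rangle+\varphi(g(y),g(x))-\varphi(g(x),g(x))\ge0,\quad\forall y\in H.\tag{2.1}$$
*Invertible* means bijective, and *$D$-continuous* means continuous into $(C(H),D)$.

**Definition 2.1.** $N$ is *$g$-partially relaxed strongly monotone* in its two arguments with respect to $T$ and $A$, with constants $\alpha,\gamma>0$, if
$$\langle N(u,w)-N(u',w),g(z)-g(x')\rangle\ge-\alpha\|g(x)-g(z)\|^2,$$
$$\langle N(w,v)-N(w,v'),g(z)-g(x')\rangle\ge-\gamma\|g(x)-g(z)\|^2$$
for all $x,x',z,w\in H$, $u\in T(x)$, $u'\in T(x')$, $v\in A(x)$ and $v'\in A(x')$. We write $\kappa=\alpha+\gamma$.

**Definition 2.2.** $\varphi$ is *skew-symmetric* if
$$\varphi(p,q)+\varphi(q,p)\le\varphi(p,p)+\varphi(q,q),\quad\forall p,q\in H.$$

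The proof of our theorem quotes two classical topological facts.

**(F1)** A continuous bijection $H\to H$ has a continuous inverse (Brouwer's invariance of domain [3]).

**(F2)** If $\{a_n\}\subset H$ is bounded and $a_{n+1}-a_n\to0$, then its set of cluster points is connected (Ostrowski; see [2, Corollary 2.7]).

Fact (F1) serves only to pass from $g(x_n)$ to $x_n$, and is used tacitly for that purpose in [11]. Fact (F2) is needed only for the selections.

## 3. Main Results

We recall the algorithm, prove the corrected theorem, and then show why the correction is necessary.

For $\lambda>0$, let $P(\lambda;x,u,v)$ be the problem of finding $w\in H$ such that
$$\langle\lambda N(u,v)+g(w)-g(x),g(y)-g(w)\rangle+\lambda\varphi(g(y),g(w))-\lambda\varphi(g(w),g(w))\ge0,\quad\forall y\in H.\tag{3.1}$$

**Algorithm 3.1** ([11]). Fix $\mu,\beta,\rho>0$ and start from $x_0\in H$, $u_0\in T(x_0)$, $v_0\in A(x_0)$. For $n\ge0$:

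- $y_n$ solves $P(\mu;x_n,u_n,v_n)$, where $u_n\in T(x_n)$, $v_n\in A(x_n)$;
- $z_n$ solves $P(\beta;y_n,c_n,d_n)$, where $c_n\in T(y_n)$, $d_n\in A(y_n)$;
- $x_{n+1}$ solves $P(\rho;z_n,e_n,f_n)$, where $e_n\in T(z_n)$, $f_n\in A(z_n)$.

The selections must satisfy
$$\|u_{n+1}-u_n\|\le D(T(x_{n+1}),T(x_n)),\qquad\|v_{n+1}-v_n\|\le D(A(x_{n+1}),A(x_n)),\tag{3.2}$$
and likewise $c_n,d_n$ along $\{y_n\}$ and $e_n,f_n$ along $\{z_n\}$.

**Remark 3.1.** Rule (3.2) can always be met by choosing a point of the new set nearest to the previous selection. As in [11], the theorem concerns sequences generated by the algorithm, so solutions of the auxiliary problems are taken as given.

**Lemma 3.1.** *Let $g$ be invertible and let $N$ satisfy Definition 2.1. Then there is a Lipschitz mapping $F:H\to H$ such that $N(u,v)=F(g(x))$ whenever $u\in T(x)$ and $v\in A(x)$, and*
$$\langle F(p)-F(q),r-q\rangle\ge-\kappa\|p-r\|^2,\quad\forall p,q,r\in H.\tag{3.3}$$

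*Proof.* In the notation of Definition 2.1, put $p=g(x)$, $q=g(x')$ and $h=N(u,v)-N(u',v')$. Add the first inequality with $w=v$ to the second with $w=u'$. Since $g$ is onto,
$$\langle h,r-q\rangle\ge-\kappa\|p-r\|^2,\quad\forall r\in H.$$
The choice $r=p-h/(2\kappa)$ gives $\|h\|^2\le4\kappa\langle h,p-q\rangle$, so $\|h\|\le4\kappa\|p-q\|$. For $x=x'$ this shows that $N(u,v)$ depends only on $p$, which defines $F$. For general $x,x'$ we have obtained the Lipschitz bound and (3.3). □

**Theorem 3.1.** *Let $H$ be finite dimensional, $g$ continuous and invertible, and $\varphi$ continuous and skew-symmetric. Suppose that $N$ satisfies Definition 2.1 and that (2.1) has a solution. Let $\{x_n\},\{u_n\},\{v_n\}$ be generated by Algorithm 3.1 with $0<\mu,\beta,\rho<1/(2(\alpha+\gamma))$.*

*(a) The sequence $\{x_n\}$ converges to a point $\bar x$. For all $u\in T(\bar x)$ and $v\in A(\bar x)$, the triple $(\bar x,u,v)$ solves (2.1), and $N(u_n,v_n)\to N(u,v)$.*

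*(b) If $T$ and $A$ are $D$-continuous, then the distance from $(x_n,u_n,v_n)$ to the set of solutions $\{\bar x\}\times T(\bar x)\times A(\bar x)$ tends to zero. If, in addition, $T(\bar x)$ and $A(\bar x)$ are totally disconnected (for instance, finite), then $(x_n,u_n,v_n)$ converges to a solution.*

*Proof.* (a) Enumerate $g(x_0),g(y_0),g(z_0),g(x_1),\dots$ as $p_0,p_1,p_2,p_3,\dots$, and let $\lambda_k$ run cyclically through $\mu,\beta,\rho$. By Lemma 3.1, every step of the algorithm reads
$$\Big\langle F(p_k)+\frac{p_{k+1}-p_k}{\lambda_k},\,q-p_{k+1}\Big\rangle+\varphi(q,p_{k+1})-\varphi(p_{k+1},p_{k+1})\ge0,\quad\forall q\in H.\tag{3.4}$$
Likewise, a triple $(x,u,v)$ with $u\in T(x)$, $v\in A(x)$ solves (2.1) exactly when $p=g(x)$ satisfies
$$\langle F(p),q-p\rangle+\varphi(q,p)-\varphi(p,p)\ge0,\quad\forall q\in H.\tag{3.5}$$

Let $p$ be any solution of (3.5); one exists by hypothesis. Add (3.4) with $q=p$ to (3.5) with $q=p_{k+1}$. The $\varphi$-terms have a nonpositive sum by skew-symmetry, so (3.3) yields
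$$\langle p_k-p_{k+1},p_{k+1}-p\rangle\ge\lambda_k\langle F(p_k)-F(p),p_{k+1}-p\rangle\ge-\lambda_k\kappa\|p_k-p_{k+1}\|^2.$$
Put $\delta=1-2\kappa\max\{\mu,\beta,\rho\}>0$. Expanding $\|(p_k-p_{k+1})+(p_{k+1}-p)\|^2$, we obtain
$$\|p_{k+1}-p\|^2+\delta\|p_{k+1}-p_k\|^2\le\|p_k-p\|^2.\tag{3.6}$$

Thus $\{p_k\}$ is bounded and $p_{k+1}-p_k\to0$. Choose a subsequence converging to some $\bar p$. Since $F$ and $\varphi$ are continuous, the limit of (3.4) along this subsequence shows that $\bar p$ solves (3.5). By (3.6) with $p=\bar p$, the sequence $\|p_k-\bar p\|$ is nonincreasing, so it tends to zero. Hence $N(u_n,v_n)=F(p_{3n})\to F(\bar p)$ and, by (F1), $x_n\to\bar x:=g^{-1}(\bar p)$.

(b) We have $\operatorname{dist}(u_n,T(\bar x))\le D(T(x_n),T(\bar x))\to0$, and similarly for $v_n$. This proves the first claim. In particular, $\{u_n\}$ is bounded and its cluster points lie in $T(\bar x)$. By (3.2), $u_{n+1}-u_n\to0$, so by (F2) these cluster points form a connected set. If $T(\bar x)$ is totally disconnected, that set is a single point and $\{u_n\}$ converges to it. The same argument applies to $\{v_n\}$. □

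**Remark 3.2.** The hypotheses of [11, Theorem 3.1] are those of (a), together with continuity of $N$ and $D$-continuity of $T$ and $A$. If $N$ is also injective in each argument separately, as for $N(u,v)=u+v$, then Lemma 3.1 forces $T$ and $A$ to be single-valued, and (b) gives the whole conclusion stated there.

**Remark 3.3.** It is well known that cocoercivity implies partially relaxed strong monotonicity; see [7], [8]. The substitution in Lemma 3.1 gives the converse on the whole space. It is a completion of the square, for which we claim no priority.

The last step of the proof in [11] infers convergence of $\{u_n\}$ from a convergent subsequence and $u_{n+1}-u_n\to0$. A point circling with harmonic steps is a standard obstacle to this inference (see, e.g., [2]). In the next example a moving set forces such circling, in the spirit of Moreau's sweeping process [6].

**Example 3.1.** *All hypotheses of [11, Theorem 3.1] can hold while every sequence $\{u_n\}$ allowed by the algorithm from a given $x_0$ diverges.*

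Let $H=\mathbb R^2=\mathbb C$ and take
$$g(x)=x,\quad\varphi=0,\quad N(u,v)=v,\quad A(x)=\{x\},\quad\mu=\beta=\rho=\tfrac12,\quad\|x_0\|=1.\tag{3.7}$$
Definition 2.1 holds with $\alpha=\gamma=\frac14$ for any $T$, because $N$ ignores its first argument and
$$\langle x-x',z-x'\rangle=\big\|\tfrac12(x+z)-x'\big\|^2-\tfrac14\|x-z\|^2.$$
The triples $(0,u,0)$ with $u\in T(0)$ solve (2.1). So all the hypotheses hold whenever $T$ is $D$-continuous. Each auxiliary step halves the current point, and therefore $x_n=8^{-n}x_0$.

For $s\ge1$, consider the unit circle with a gap of length $s^{-1/2}$:
$$K(s)=\{e^{it}:\ \ln s\le t\le\ln s+2\pi-s^{-1/2}\}.$$
Put $T(x)=K(\max\{1,-\log_8\|x\|\})$ for $x\ne0$, and let $T(0)$ be the whole unit circle. The endpoints depend continuously on $s$ and the gap closes as $s\to\infty$, so $T$ is $D$-continuous. For $n\ge1$ we have $T(x_n)=K(n)$, and comparing endpoints gives $D(K(n+1),K(n))=O(1/n)$.

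Let $u_n\in T(x_n)$ satisfy (3.2). For $n\ge1$ write $u_n=e^{it_n}$, with $t_n$ in the interval defining $K(n)$. Then $t_{n+1}-t_n$ lies within $O(1/n)$ of an integer multiple of $2\pi$. On the other hand, the defining intervals give
$$|t_{n+1}-t_n|\le2\pi-(n+1)^{-1/2}+1/n,$$
so that multiple is zero for large $n$. Thus $t_{n+1}-t_n\to0$, while $t_n\ge\ln n\to\infty$. Every point of the unit circle is therefore a cluster point of $\{u_n\}$. □

**Example 3.2.** *Every $K\in C(H)$ that is not totally disconnected occurs as $T(\bar x)$ in a run with $\{u_n\}$ divergent, under all hypotheses of [11, Theorem 3.1].*

Use the data (3.7) in $H$, so that again $x_n=8^{-n}x_0$ and $\bar x=0$. Take $a\ne b$ in a connected subset of $K$. For each $\varepsilon>0$ they are joined by a finite chain in $K$ with steps shorter than $\varepsilon$. Concatenating such chains gives a sequence $\{u_n\}\subset K$ that visits both $a$ and $b$ infinitely often and satisfies $u_{n+1}-u_n\to0$.

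Put $r_n=0$ for even $n$ and $r_n=\|u_n-u_{n-1}\|+\|u_{n+1}-u_n\|$ for odd $n$. Since $r_n\to0$, linear interpolation gives a continuous $r:[0,\infty)\to[0,\infty)$ with $r(8^{-n})=r_n$ and $r(0)=0$. Let $T(x)=K+r(\|x\|)B$, where $B$ is the closed unit ball. Then $T$ is $D$-continuous, $T(0)=K$ and $u_n\in T(x_n)$. Maximizing a linear functional of norm one over $K$ shows that $D(K,K+tB)=t$ for $t\ge0$. Hence
$$D(T(x_{n+1}),T(x_n))=\max\{r_n,r_{n+1}\}\ge\|u_{n+1}-u_n\|,$$
and the divergent sequence $\{u_n\}$ obeys (3.2). □

**Remark 3.4.** Under the hypotheses of [11], convergence of the whole triple can also be restored by changing the selection rule, with no restriction on the compact values. By Lemma 3.1, the selections of a given run may be replaced by any others without affecting the auxiliary problems. Drop (3.2), fix $a\in H$, and let $u_n$ and $v_n$ be points of $T(x_n)$ and $A(x_n)$ nearest to $a$. Then $(x_n,u_n,v_n)$ converges to a solution for almost every $a$.

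Indeed, by $D$-continuity $\{u_n\}$ is bounded, and each of its cluster points $u$ is a point of $T(\bar x)$ nearest to $a$. The locally Lipschitz function $\psi=\operatorname{dist}(\cdot,T(\bar x))^2$ is differentiable almost everywhere by Rademacher's theorem. Where it is differentiable, the usual argument shows that $u$ is unique: $\|\cdot-u\|^2-\psi$ has a minimum at $a$, so $u=a-\frac12\nabla\psi(a)$. The same holds for $\{v_n\}$.
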